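# The number of trader types in Hawkes processes fitted by least squares or maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes processes for trade times are often fitted with a sum of exponentials as kernel, and the exponentials are read as trader types. We determine what their number measures. The true kernel is an arbitrary nonnegative mixture of exponentials with decay rates in a compact interval, and the process is observed up to time $T$. Let $k_T$ be the least number of exponentials which approximate this kernel within $T^{-1/2}$. We first prove that least squares and maximum likelihood, without any penalty, return $k_T+O_P(1)$ exponentials, uniformly over all mixtures. The same holds for the Akaike criterion. We then show that no valid procedure can certify more than $k_T+O(1)$ types. For a continuum of decay rates, as in a truncated power law, the fit has $\kappa\log T+O_P(1)$ types, where $\kappa$ is an explicit ratio of elliptic integrals. The fitted rates then follow a law which depends only on the range of the true rates. Finally, we derive the limit distribution of the likelihood ratio statistic.

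**Keywords**: Blaschke products; Least squares; Order selection; Self-exciting Hawkes processes; Trader type heterogeneity.

## 1 Introduction

Event times tend to arrive in clusters, and the self-exciting process of Hawkes (1971) is the basic model for this behavior. If $N_t$ counts the events up to time $t$, its intensity is
$$\lambda_t=\nu+\int_0^{t-}h(t-u)\,dN_u ,$$
with a baseline $\nu>0$ and a kernel $h\ge0$. The model is used in seismology (Ogata, 1988), in genomics (Reynaud-Bouret and Schbath, 2010) and in financial econometrics (Bowsher, 2007).

In finance, a common kernel is $h(t)=\sum_{j=1}^n\alpha_je^{-b_jt}$. Poignard and Potiron (2026) fit this kernel to trade times by ordinary least squares and interpret each exponential as a type of trader. They report one fundamental type and two high-frequency types. Their theory takes $n$ and the decay rates $b_j$ as known. Their application estimates the rates by maximum likelihood and compares values of $n$ with the Akaike Information Criterion (AIC). The likelihood theory of Ogata (1978) and Clinet and Yoshida (2017) also needs an identifiable model of fixed dimension, and Chen et al. (2017) study the choice of $n$ by simulation.

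There is reason to doubt that a true value of $n$ exists. Hardiman et al. (2013) and Bacry et al. (2016) find power law kernels, which are continuous mixtures of exponentials. Lallouache and Challet (2016) observe that longer records require more exponentials. We therefore ask how many exponentials a fit will contain, where their rates will lie, and what can be concluded from them.

We consider all kernels $h_\mu(t)=\int e^{-bt}\mu(db)$, where $\mu$ is a nonnegative measure on a fixed compact subinterval of $(0,\infty)$. Let $k_T(\mu)$ be the least number of exponentials which approximate $h_\mu$ within $T^{-1/2}$ in $L^2$. Our main result (Theorem 4.1) is that the number $\widehat n_T$ of fitted exponentials satisfies
$$\widehat n_T=k_T(\mu^*)+O_P(1),$$
uniformly in the true measure $\mu^*$. No separation, smoothness or finiteness of $\mu^*$ is assumed. Theorem 4.2 shows that no method can establish the existence of more types, up to an additive constant. Theorem 4.3 computes $k_T$ for a continuum of rates and locates the fitted rates. Theorem 4.4 shows that $2\widehat n_T$ serves as the number of degrees of freedom of the likelihood ratio statistic.

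The closest statistical results concern independent samples from mixtures. Polyanskiy and Wu (2020) proved that the nonparametric maximum likelihood estimator of a subgaussian Gaussian mixture has at most logarithmically many atoms. They introduced the idea of comparing this number with the size of an indistinguishable finite mixture. For Gaussian mixtures on a compact set, Han, Shen and Wu (2026) bound the support size by the worst-case approximation order, and show that it is bounded in probability for a finite mixture. Zhang and Volgushev (2026) also prove adaptation to finite mixtures. We know of no earlier result, for mixtures or point processes, which determines the support size up to a tight additive error for every mixing measure. For Hawkes kernels of the form $h_\mu$, Herrera-Marín (2026) studies a different target, the branching ratio.

Several ingredients are classical. The optimality conditions for a mixing measure go back to Lindsay (1983), and those for best $L^2$ exponential sums to Meier and Luenberger (1967). The elliptic constant is that of Zolotarev's problem. Its role in $L^2$ approximation without noise is known from Baratchart, Stahl and Wielonsky (2001).

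Our proof encodes the fitted rates as the zeros of a Blaschke product, and compares it with the product of the best approximation. Harnack's inequality keeps their ratio under control. As a result, only boundedly many coordinates of the noise affect the number of atoms, although the dimension of the fitted model may diverge.

Section 2 describes the model and Section 3 the estimators. The theorems are stated in Section 4 and interpreted in Section 5. Section 6 concludes. The Appendix contains all proofs.

## 2 Setting: Hawkes processes with a mixture of exponential kernels

This section defines the model and the quantity which the fitted number of types estimates.

Fix $I=[b_-,b_+]$ with $0<b_-<b_+<\infty$. Let $\mathcal M$ be the set of finite nonnegative measures on $I$. For $\nu>0$ and $\mu\in\mathcal M$, put
$$h_\mu(t)=\int_Ie^{-bt}\mu(db),\qquad \lambda_t(\nu,\mu)=\nu+\int_0^{t-}h_\mu(t-u)\,dN_u .$$
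We observe on $[0,T]$ a simple point process $N$ with event times $T_i$. It starts empty at time $0$ and has intensity $\lambda_t=\lambda_t(\nu^*,\mu^*)$ in its natural filtration. Thus $M_t=N_t-\int_0^t\lambda_u\,du$ is a martingale.

The *number of types* $n(\mu)\in\{0,1,\dots,\infty\}$ is the number of points in the support of $\mu$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^+)$.

**Definition 1** (resolvable order). For $\mu\in\mathcal M$, set
$$\delta_n(\mu)=\min\{\|h_\mu-h_\sigma\|:\sigma\in\mathcal M,\ n(\sigma)\le n\},\qquad k_T(\mu)=\min\{n\ge0:T\delta_n(\mu)^2\le1\}.$$

We always have $k_T(\mu)\le n(\mu)$, and $k_T(\mu)$ increases to $n(\mu)$ as $T\to\infty$. By Lemma A.3, replacing the threshold $1$ by another constant changes $k_T$ by a bounded amount.

## 3 Estimation based on least squares and maximum likelihood

We now introduce estimators in which the weights, the rates and their number are all free. The two criteria are
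$$\mathcal C^{\rm ls}(\nu,\mu)=\frac1T\Big(\frac12\int_0^T\lambda^\Delta_t(\nu,\mu)^2dt-\int_0^T\lambda^\Delta_t(\nu,\mu)\,dN_t\Big),$$
$$\mathcal C^{\rm ml}(\nu,\mu)=\frac1T\Big(\int_0^T\lambda_t(\nu,\mu)\,dt-\int_0^T\log\lambda_t(\nu,\mu)\,dN_t\Big).$$
Here $\lambda^0_t(\nu,\mu)=\lambda_t(\nu,\mu)$, and for a time increment $\Delta>0$,
$$\lambda_t^\Delta(\nu,\mu)=\nu+\sum_{i:\lceil T_i/\Delta\rceil<\lceil t/\Delta\rceil}h_\mu\big(\Delta\lceil t/\Delta\rceil-\Delta\lceil T_i/\Delta\rceil\big).$$
For $\Delta>0$, minimizing $\mathcal C^{\rm ls}$ is the regression of binned event rates on past counts from Section 5 of Poignard and Potiron (2026), with every rate in $I$ offered as a regressor. For $\Delta=0$, it is the criterion of Reynaud-Bouret and Schbath (2010).

Let $\mathcal C$ denote either criterion. Both are convex. We let $(\widehat\nu_T,\widehat\mu_T)$ be any measurable minimizer over $(0,\infty)\times\mathcal M$, and we put $\widehat n_T=n(\widehat\mu_T)$. A minimizer exists with probability tending to one (Lemma A.6). The estimator is arbitrary otherwise.

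Given a penalty $p_T>0$, a *penalized estimator* $(\widetilde\nu_T,\widetilde\mu_T)$ is any estimator for which
$$T\mathcal C(\nu,\mu)+p_T\,n(\mu)\tag{3.1}$$
is no larger than at $(\widehat\nu_T,\widehat\mu_T)$. We put $\widetilde n_T=n(\widetilde\mu_T)$. This covers every minimizer of (3.1), and also $(\widehat\nu_T,\widehat\mu_T)$ itself. With the likelihood, $p_T=2$ gives the AIC and $p_T=\log T$ gives the Bayesian criterion.

## 4 Asymptotic theorems

We first determine the number of fitted types and show that it is optimal. We then turn to a continuum of rates and to the likelihood ratio. All limits are as $T\to\infty$.

**Condition 1.**

(a) We have $\nu_-\le\nu^*\le\nu_+$ for constants $0<\nu_-\le\nu_+$.

(b) We have $\mu^*\in\mathcal M$ and $\int b^{-1}\mu^*(db)\le\rho_+$ for a constant $\rho_+<1$.

**Condition 2.**

(a) Either $\Delta=0$, or $T/\Delta$ is an integer and $\Delta\le T^{-1/2-\iota}$ for a constant $\iota>0$.

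(b) We have $1\le p_T\le(\log T)^2$.

Condition 1(b) is the usual stability condition, and it allows $\mu^*=0$. Condition 2(a) makes the binning error smaller than the sampling error.

Let $\Theta$ be the set of pairs $(\nu^*,\mu^*)$ satisfying Condition 1. The letters $c,C$ denote positive constants which depend only on $\nu_\pm,b_\pm,\rho_+,\iota$ and may change from line to line. In the first theorem, the $O_P$ terms are uniform over $\Theta$.

**Theorem 4.1** (Number of fitted types). *Under Conditions 1 and 2, for both criteria and every $x>0$,*
$$\limsup_{T\to\infty}\ \sup_\Theta\ \mathbb P\big(|\widehat n_T-k_T(\mu^*)|>x\big)\le Ce^{-cx}.\tag{4.1}$$
*Moreover,*
$$\|h_{\widehat\mu_T}-h_{\mu^*}\|^2=O_P\Big(\frac{1+k_T(\mu^*)}T\Big),\qquad \widetilde n_T=k_T(\mu^*)+O_P(1+\log p_T).\tag{4.2}$$

In particular, the unpenalized fit attains the parametric rate when the number of types is finite, and the AIC removes only boundedly many of its exponentials.

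An arbitrarily small change of $\mu^*$ can add any number of types. As in Donoho (1988), inference on $n(\mu^*)$ is therefore one-sided. We call a statistic $\underline n_T$ a *lower confidence bound at level* $1-\alpha_0$ if
$$\limsup_{T\to\infty}\ \sup_\Theta\ \mathbb P\big(\underline n_T>n(\mu^*)\big)\le\alpha_0 .$$

**Theorem 4.2** (Optimality). *Assume Conditions 1 and 2, and let $x\ge0$ be an integer.*

*(i) For $T$ large and every $(\nu^*,\mu^*)\in\Theta$, there is $(\nu^*,\mu')\in\Theta$ with $n(\mu')\le k_T(\mu^*)+x$ such that the two laws of $N$ on $[0,T]$ are within $Ce^{-cx}$ in total variation.*

*(ii) The statistic $\widehat n_T-C\log(C/\alpha_0)$ is a lower confidence bound at level $1-\alpha_0$. Every lower confidence bound at this level satisfies*
$$\limsup_{T\to\infty}\ \sup_\Theta\ \mathbb P\big(\underline n_T>k_T(\mu^*)+x\big)\le\alpha_0+Ce^{-cx}.$$

We next consider a continuum of rates. Let $[a_-,a_+]\subset I$ with $a_-<a_+$. This interval need not be known to the statistician. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $a_-/a_+$ and $(1-a_-^2/a_+^2)^{1/2}$. Define a constant and a probability measure on $[a_-,a_+]$ by
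$$\kappa=\frac{\mathsf K'}{4\pi\mathsf K},\qquad \omega(db)=\frac{a_+\,db}{\mathsf K'\sqrt{(b^2-a_-^2)(a_+^2-b^2)}}.$$

**Condition 3.**

(a) The measure $\mu^*$ is supported in $[a_-,a_+]$.

(b) The density $\chi$ of its absolutely continuous part with respect to $\omega$ satisfies $\int\log\chi\,d\omega>-\infty$.

Part (b) is Szegő's condition. It holds for every Lebesgue density bounded away from zero, and it allows additional atoms. An example is a density proportional to $b^{\,p}$ with $p>-1$. Its kernel behaves like $t^{-1-p}$ for $1/a_+\ll t\ll1/a_-$. In the remaining theorems the true parameter is fixed.

**Theorem 4.3** (Continuum of decay rates). *Assume Conditions 1, 2 and 3(a). Then $k_T(\mu^*)\le\kappa\log T+O(1)$. If Condition 3(b) also holds, then $k_T(\mu^*)=\kappa\log T+O(1)$, so that*
$$\widehat n_T=\kappa\log T+O_P(1).$$
*In that case the rates $\widetilde b_1,\dots,\widetilde b_{\widetilde n_T}$ of every penalized estimator satisfy*
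$$\sup_{b}\Big|\frac{\#\{j:\widetilde b_j\le b\}}{\widetilde n_T}-\omega([0,b])\Big|=O_P\Big(\sqrt{\frac{1+\log p_T}{\log T}}\Big).\tag{4.3}$$

The last theorem gives a test of a fully specified model with infinitely many types. Its critical value involves no unknown constant.

**Theorem 4.4** (Likelihood ratio). *Assume Condition 1 and $n(\mu^*)=\infty$. For the maximum likelihood estimator, put $LR_T=2T\big(\mathcal C^{\rm ml}(\nu^*,\mu^*)-\mathcal C^{\rm ml}(\widehat\nu_T,\widehat\mu_T)\big)$. Then*
$$\frac{LR_T-2\widehat n_T}{2\sqrt{\widehat n_T}}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1).$$

## 5 Practical implications

We discuss here what the theorems imply for fits to trade times.

For a wide range of rates,
$$\kappa=\frac{\log(4a_+/a_-)}{2\pi^2}+o(1),$$
and $\omega$ is nearly uniform in $\log b$ away from the endpoints. For $a_+/a_-=10^3$ we get $\kappa\approx0.42$. Each further type then requires, on average, a record about eleven times longer. A continuum of reaction speeds thus appears as a short list of types, spread evenly on the logarithmic scale, whose number hardly changes with the sample.

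In Poignard and Potiron (2026), the three average fitted rates span ratios of about $900$, $960$ and $650$ for their three stocks. Successive rates differ by factors between $17$ and $37$, and their in-sample AIC generally prefers five exponentials, the largest number tried. This pattern is compatible with Theorem 4.3, although it does not prove that the rates form a continuum. A fitted count supports a lower bound on the number of types. Finitely many types would show as a count which stops growing with $\log T$.

## 6 Conclusion

We have shown that least squares, maximum likelihood and the AIC all estimate the resolvable order of the kernel up to a tight error. This order is also the largest number of types which the data can certify, up to an additive constant. Our results concern one stable process and a fixed compact range of rates, and the constants $c,C$ are not explicit. Ranges which grow with $T$, and the limit law of $\widehat n_T-k_T$, are left open.

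# Appendix A: Proofs

Section A.1 is deterministic. Section A.2 expands the criteria around the true parameter. Section A.3 combines the two to count the atoms, and Section A.4 proves the remaining theorems. Throughout, $T$ is large, $\varepsilon=T^{-1/2}$, $k=k_T(\mu^*)$ and $h^*=h_{\mu^*}$.

## A.1 Approximation by sums of exponentials

Let $H=L^2(\mathbb R^+)$ and $e_b(t)=e^{-bt}$. The Laplace transform of $f\in H$ is denoted by $\mathcal Lf$. It satisfies $|\mathcal Lf(z)|\le\|f\|/\sqrt{2\operatorname{Re}z}$. For a signed measure $\sigma$ on $I$,
$$\langle h_\sigma,f\rangle=\int\mathcal Lf\,d\sigma,\qquad\|h_\sigma\|\le C|\sigma|(I),\qquad\|h_\sigma\|\ge c\,\sigma(I)\ \text{ if }\sigma\ge0.\tag{A.1}$$

Put $\varphi_b(z)=(z-b)/(z+b)$. By a *product* of degree $n$ we mean a Blaschke product $B=\pm\prod_{i=1}^n\varphi_{x_i}$ with all $x_i\in I$. Since $|B|=1$ on the imaginary axis, multiplying Laplace transforms by $B$ defines an isometry $f\mapsto Bf$ of $H$.

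Let $K_B=(BH)^\perp$, with orthogonal projection $P_B$. This space is spanned by the functions $t^le^{-xt}$, where $x$ is a zero of $B$ of multiplicity larger than $l$. Its Laplace transforms are the functions $p(z)/\prod_i(z+x_i)$ with $\deg p<n$. Also $K_{BB_1}=K_B\oplus BK_{B_1}$. Since $\langle h_\sigma,Bf\rangle=\langle h_{B\sigma},f\rangle$, we have
$$(1-P_B)h_\sigma=B\,h_{B\sigma}.\tag{A.2}$$

Let $r=(b_+-b_-)/(b_++b_-)$, so that $|\varphi_x|\le r$ on $I$ for $x\in I$. Write $\varphi=\varphi_{b_-}$. The variable $\zeta=\varphi(z)$ maps the right half-plane onto the unit disc, and maps $I$ into $\{|\zeta|\le r\}$. For $r<s<1$, let $\Sigma_s$ be the circle $|\zeta|=s$. On it we have $c\le|\varphi_x|\le1$. By Jensen's formula, the mean of $\log|B|$ on $\Sigma_s$ is $(\deg B)\log s$. Constants may depend on $s$, which will take only three fixed values.

The first lemma compares two products.

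**Lemma A.1.** *Let $A,B$ be products, $j=\deg B-\deg A$ and $r<s<1$.*

*(i) For $f\in K_A$, we have $\operatorname{dist}(f,K_B)\le C\max_{\Sigma_s}|B/A|\,\|f\|$.*

*(ii) If $\log|B/A|\le L$ on $\Sigma_s$ with $L\ge0$, then $j\ge-CL$ and*
$$-C(L+j_+)\le\log|B/A|\le L-cj_+\quad\text{on }\Sigma_{\sqrt s}.$$

*Proof.* (i) Expand $B/A=\sum_{i\in\mathbb Z}c_i\zeta^i$ in $r<|\zeta|<1/r$. Cauchy's estimate gives $|c_{-i}|\le s^i\max_{\Sigma_s}|B/A|$. For $g\in H$, Plancherel's identity shows that $Bg$ is within $\sum_{i\ge1}|c_{-i}|\,\|g\|$ of $A\sum_{i\ge0}c_i\varphi^ig$. The latter is orthogonal to $f$. We conclude because $\operatorname{dist}(f,K_B)=\sup_{\|g\|=1}\langle f,Bg\rangle$.

(ii) The function $L-\log|B/A|$ is harmonic on $s\le|\zeta|\le1$. It is nonnegative on both boundary circles, hence everywhere. Its mean on $\Sigma_s$ is $L+j\log(1/s)$, which gives $j\ge-CL$. By Harnack's inequality, its values on $\Sigma_{\sqrt s}$ are comparable to their mean $L+\frac j2\log(1/s)$. ∎

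For a finite set $S\subset I$, define a product $F_S$ as follows. It has a factor $\varphi_x^2$ for each $x\in S$ interior to $I$, a factor $\varphi_{b_-}$ if $b_-\in S$, and a factor $-\varphi_{b_+}$ if $b_+\in S$. Then $F_S\ge0$ on $I$, with zero set $S$. The space $K_{F_S}$ is spanned by the $e_x$ for $x\in S$ and the $te_x$ for interior $x\in S$.

The next lemma is the classical description of best approximations. We write $\delta_n=\delta_n(\mu)$.

**Lemma A.2.** *Let $\mu\in\mathcal M$ and $n\le n(\mu)$. The minimum $\delta_n$ is attained at a measure $\sigma_n$ with exactly $n$ atoms. If $B_n$ is the product with simple zeros at these atoms, then*
$$h_\mu-h_{\sigma_n}=B_n^2\,h_{B_n^2\mu},\qquad c\,\delta_n\le\int B_n^2\,d\mu\le C\delta_n,\qquad\int B_n\,\mathcal Lg\,d\mu=0\quad(g\in K_{B_n}).$$

*Proof.* By (A.1), minimizing sequences have bounded mass, so a minimizer $\sigma_n$ exists. The case $n=n(\mu)$ is immediate. Otherwise $f=h_\mu-h_{\sigma_n}$ is nonzero.

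Let $S$ be the support of $\sigma_n$ and $F=F_S$. Varying the weights and the interior atoms gives $f\perp K_F$. By (A.2), $\mathcal Lf=F\cdot\mathcal Lh_{F\mu}$, and the second factor is positive on $I$.

If $b_-\in S$, then $(\mathcal Lf)'(b_-)>0$, and moving this atom to the right decreases $\|f\|$. This is impossible, and $b_+\in S$ is excluded in the same way. If $|S|<n$, adding a small atom at a point where $\mathcal Lf>0$ decreases $\|f\|$. Hence $|S|=n$ and $F=B_n^2$.

This proves the first claim, and (A.1) gives the second. For the third, use $B_ng\in K_{B_n^2}$ and $B_n\sigma_n=0$. ∎

We now show that $B_n$ dominates every product which is comparably small in $L^2(\mu)$. The constant does not depend on $\mu$, and this is the source of the uniformity in Theorem 4.1.

**Lemma A.3.** *Let $r<s<1$. If $\delta_n>0$, every product $B$ satisfies*
$$\max_{\Sigma_s}|B/B_n|^2\le C\Big(1+\delta_n^{-1}\int B^2d\mu\Big).\tag{A.3}$$
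*Moreover, there is a constant $j_0$ such that, for all products $B$ and all $n,j\ge0$,*
$$\delta_{\deg B+j_0}\le C\int B^2d\mu,\qquad\delta_{n+j}\le Ce^{-cj}\delta_n.\tag{A.4}$$

*Proof.* Let $\ell_0=\sqrt{2b_-}\,e_{b_-}$, a unit vector. Write $B\ell_0=g+B_nf$ with $g\in K_{B_n}$ and $\|f\|\le1$. On $I$ we have $|\mathcal Lg|\le C(|B|+|B_n|)$.

Fix $z\in\Sigma_s$ and put $y=\mathcal Lg(z)/B_n(z)$. The function $b\mapsto(\mathcal Lg(b)-yB_n(b))/(b-z)$ is a polynomial of degree less than $n$ divided by the denominator of $B_n$. Apply Lemma A.2 to its real and imaginary parts to get
$$y\int\frac{B_n(b)^2}{b-z}\,\mu(db)=\int\frac{B_n(b)\,\mathcal Lg(b)}{b-z}\,\mu(db).$$
The segment $I-z$ is bounded and at distance at least $c$ from $0$. After a rotation, all the numbers $1/(b-z)$ therefore have real part at least $c$. So the integral on the left has modulus at least $c\int B_n^2d\mu$. The Cauchy–Schwarz inequality gives
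$$|y|^2\le C\,\frac{\int(\mathcal Lg)^2d\mu}{\int B_n^2d\mu}\le C\Big(1+\delta_n^{-1}\int B^2d\mu\Big).$$
Since $(B/B_n)(z)\,\mathcal L\ell_0(z)=y+\mathcal Lf(z)$ and $|\mathcal L\ell_0(z)|\ge c$, we obtain (A.3).

Let $\deg B=n$ and $\delta_{n+j}>0$. The mean of $\log|B/B_{n+j}|^2$ on $\Sigma_s$ is $2j\log(1/s)$. Hence (A.3) gives $s^{-2j}\le C(1+\delta_{n+j}^{-1}\int B^2d\mu)$. For $j$ at least some constant $j_0$, it follows that $\delta_{n+j}\le Cs^{2j}\int B^2d\mu$. This is the first part of (A.4). The choice $B=B_n$ gives the second, the case $j<j_0$ being trivial. ∎

From now on $\mu=\mu^*$. By (A.4), $k\le C\log T$. We fix $s\in(\sqrt r,1)$ and put $\tau=\sqrt s$. The deterministic product $A=B_k$ serves as our reference.

**Lemma A.4.** *We have $\int A^2d\mu^*\le C\varepsilon$, and every product $B$ satisfies*
$$\max_{\Sigma_s}|B/A|^2\le C\Big(1+\varepsilon^{-1}\int B^2d\mu^*\Big).$$

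*Proof.* The first claim follows from $\delta_k\le\varepsilon$. The second is trivial if $k=0$. If $k\ge1$, then $\delta_{k-1}>\varepsilon$, so (A.3) gives the claim with $B_{k-1}$ in place of $A$. By (A.3) at radius $s^2$, we also have $|A/B_{k-1}|\le C$ on $\Sigma_{s^2}$. Lemma A.1(ii) then gives $|A/B_{k-1}|\ge c$ on $\Sigma_s$. ∎

## A.2 Quadratic expansion of the criteria

We first center the regressors. Let $\bar\lambda=\nu^*/(1-\int h^*)$. We identify a parameter $(\nu,\mu)$ with
$$\theta=\Big(\nu+\bar\lambda\int h_\mu,\ h_\mu\Big)\in\mathbf H=\mathbb R\times H .$$
We regard $H$ as the subspace $\{0\}\times H$, and we put $\mathbf K_B=\mathbb R\times K_B$. For $f=(\eta,g)$ with $g$ smooth, define
$$X_t(f)=\eta-\bar\lambda\int_0^\infty g+\int_0^{t-}g(t-u)\,dN_u,\qquad|f|_*=|\eta|+\int_0^\infty\big((1+t)|g|+|g'|+|g''|\big)dt .$$
Then $\lambda_t(\nu,\mu)=X_t(\theta)$. The norm $|f|_*$ dominates $\|f\|$. It also dominates the sums over consecutive unit intervals of $\sup|g|$ and of $\sup|g'|$.

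The Laguerre functions $\ell_i=\varphi^i\ell_0$ form an orthonormal basis of $H$, and the first $q$ of them span $K_{\varphi^q}$. The recurrence and differentiation formulas for Laguerre polynomials give $|\ell_i|_*\le C(1+i)^C$. Take $q=\lceil(\log T)^2\rceil$ and $V=\mathbf K_{\varphi^q}$, with orthogonal projection $\Pi$. The symbol $\Lambda$ stands for $(\log T)^C$, where $C$ may change. Thus $|f|_*\le\Lambda\|f\|$ on $V$.

We call $f$ *short* if $f\in\mathbf K_B$ for some product with $\deg B\le(\log T)^{3/2}$. For such $f$, Lemma A.1(i) gives $|\langle f,\ell_i\rangle|\le\operatorname{dist}(f,\mathbf K_{\varphi^i})\le C^{1+\deg B}s^i\|f\|$. Summing over $i\ge q$, and noting that each $e_b$ is short, we get
$$|f-\Pi f|_*\le T^{-10}\|f\|\quad(f\text{ short}),\qquad|h_\sigma-\Pi h_\sigma|_*\le CT^{-10}|\sigma|(I).\tag{A.5}$$

The following lemma gathers the properties of the Hawkes process which we need.

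**Lemma A.5.** *The following statements hold uniformly over $\Theta$.*

*(i) For each $l\ge1$, we have $\mathbb E|X_t(f)|^l\le C_l|f|_*^l$. With probability tending to one, every unit interval in $[0,T]$ contains at most $C\log T$ events, and*
$$\int_0^TN([t-\Delta,t))\,(dt+dN_t)\le T\Delta\log T .$$

*(ii) For $\gamma\in\{-1,0,1\}$, let $\Gamma_\gamma(f_1,f_2)$ be the expectation of $T^{-1}\int_0^TX_t(f_1)X_t(f_2)\lambda_t^\gamma\,dt$. Then $c\|f\|^2\le\Gamma_\gamma(f,f)\le C\|f\|^2$ on $V$.*

*(iii) For unit vectors $f_1,f_2\in V$, the random variable in (ii) has variance at most $\Lambda/T$.*

*Proof.* By Hawkes and Oakes (1974), $N$ is a superposition of independent clusters whose roots form a Poisson process of rate $\nu^*$ on $\mathbb R^+$. Let $\mathcal G$ be a cluster rooted at $0$. Its size $|\mathcal G|$ is the total progeny of a subcritical Poisson branching process. Hence
$$\mathbb Ee^{c|\mathcal G|}\le C,\qquad\mathbb P(|\mathcal G|=1)\ge e^{-1},\qquad\nu^*\mathbb E|\mathcal G|=\bar\lambda,\qquad\mathbb E\sum_{v\in\mathcal G}v=\frac{\int th^*}{(1-\int h^*)^2}\le C.$$
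Extend functions by zero to the negative half-line and put $g[\mathcal G](u)=\sum_{v\in\mathcal G}g(u-v)$. The joint cumulant of the variables $\int_0^{t-}g_i(t-u)\,dN_u$, $1\le i\le l$, is
$$\nu^*\int_0^t\mathbb E\prod_{i=1}^lg_i[\mathcal G](u)\,du.\tag{A.6}$$

(i) For a unit interval $J$ and $c$ small, the Poisson Laplace functional gives $\log\mathbb Ee^{cN(J)}\le c\nu^*\mathbb E[|\mathcal G|e^{c|\mathcal G|}]\le C$. Minkowski's inequality gives the moment bound, and a union bound controls the counts. By (A.6), $\mathbb E[N([t-\Delta,t))(1+\lambda_t)]\le C\Delta$. Markov's inequality gives the last claim.

(ii) Let $f=(\eta,g)\in V$. We have $\int g[\mathcal G]^2\le|\mathcal G|^2\|g\|^2$ and $h^*[\mathcal G]\le C|\mathcal G|$. By (A.6), both $\operatorname{Var}X_t(f)$ and the joint cumulant of $(X_t(f),X_t(f),\lambda_t)$ are at most $C\|g\|^2$. Keeping only clusters of size one gives, for $t\ge T/2$,
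$$\operatorname{Var}X_t(f)\ge c\int_0^tg^2\ge c\|g\|^2-C|f|_*^2/T .$$
Next, $\mathbb EX_t(f)=\eta+a(t)$, where $a(t)=-\nu^*\mathbb E\sum_{v\in\mathcal G}\int_{(t-v)_+}^\infty g$. Both $\sup|a|$ and $\int|a|$ are at most $C|f|_*$. Therefore $T^{-1}\int a^2\le\Lambda\|f\|^2/T$.

These bounds give $\Gamma_0(f,f)\ge c\|f\|^2$ and $\Gamma_1(f,f)\le C\|f\|^2$. The remaining bounds follow from $\lambda_t\ge\nu_-$ and from $\Gamma_0(f,f)^2\le\Gamma_{-1}(f,f)\Gamma_1(f,f)$.

(iii) Write $f_i=(\eta_i,g_i)$. Add an independent cluster rooted at $u\in[0,T]$. This changes $X_t(f_1)$, $X_t(f_2)$ and $\lambda_t$ by at most $\psi(t)=(|g_1|+|g_2|+h^*)[\mathcal G](t-u)$, where $\sup\psi+\int\psi\le\Lambda|\mathcal G|$. The integrand changes by at most
$$C\psi(t)\big(1+\psi(t)+|X_t(f_1)|+|X_t(f_2)|+\lambda_t\big)^2 .$$
By (i) and Minkowski's inequality, conditionally on $\mathcal G$ the change of the integral has $L^2$ norm at most $\Lambda|\mathcal G|^3$. The Poincaré inequality (Last and Penrose, 2018, Theorem 18.7) bounds the variance of a Poisson functional by the mean square change from one added point, integrated against the intensity measure. The integral thus has variance at most $\Lambda T$. ∎

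Let $\gamma=0$ for least squares. For maximum likelihood, let $\gamma=-1$ and $\Delta=0$. On $\mathbf H$, define
$$\Gamma(f_1,f_2)=\Gamma_\gamma(\Pi f_1,\Pi f_2)+\langle f_1-\Pi f_1,f_2-\Pi f_2\rangle,\qquad W(f)=\varepsilon\int_0^TX_t(\Pi f)\lambda_t^\gamma\,dM_t .$$
Then $\Gamma$ is a deterministic inner product, uniformly equivalent to that of $\mathbf H$, and $W$ is a random bounded linear functional. For a minimizer $\widehat\theta$, put
$$\widehat x=(\widehat\theta-\theta^*)/\varepsilon,\qquad R(f)=W(f)-\Gamma(\widehat x,f).$$
We write $\partial_f\mathcal C$ for the derivative of $\mathcal C$ in the direction $f$.

**Lemma A.6.** *(i) For deterministic $f$, we have $\mathbb EW(f)^2\le C\|f\|^2$. If $f\ne0$ is also short, then $\operatorname{Var}W(f)\ge c\|f\|^2$, and the standardized $W(f)$ is within $T^{-1/6}$ of $\mathcal N(0,1)$ in Kolmogorov distance.*

*(ii) There are numbers $o_T\to0$ and events $\Omega_T$ with $\inf_\Theta\mathbb P(\Omega_T)\to1$ with the following property. On $\Omega_T$ a minimizer exists, and every minimizer satisfies*
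$$|R(f)+\varepsilon^{-1}\partial_f\mathcal C(\widehat\theta)|\le o_T\|f\|\quad\text{for all short }f,\tag{A.7}$$
$$\big|2T(\mathcal C(\theta^*)-\mathcal C(\widehat\theta))-2W(\widehat x)+\Gamma(\widehat x,\widehat x)\big|\le o_T,\tag{A.8}$$
$$\|\theta-\widehat\theta\|^2\le C\big(\mathcal C(\theta)-\mathcal C(\widehat\theta)+\varepsilon^2\big)\quad\text{if }\ \mathcal C(\theta)-\mathcal C(\widehat\theta)\le(\log T)^4/T.\tag{A.9}$$

*Proof.* (i) The variance is $\Gamma_{2\gamma+1}(\Pi f,\Pi f)$, so Lemma A.5(ii) and (A.5) give its bounds. By Haeusler (1988), the terminal value of a square integrable martingale $Y$ started at $0$ is within
$$C\Big(\mathbb E\sum_{t\le T}|Y_t-Y_{t-}|^4+\mathbb E|\langle Y\rangle_T-1|^2\Big)^{1/5}$$
of $\mathcal N(0,1)$ in Kolmogorov distance. For the standardized $W(f)$, both terms are at most $\Lambda/T$ by Lemma A.5(i) and (iii).

(ii) Let $\mathcal B$ be the set of parameters with $\|\theta-\theta^*\|\le T^{-2/5}$. By (A.1), their measures have bounded mass. We work on the event of Lemma A.5(i), where $\sup_{t\le T}|X_t(f)|\le\Lambda|f|_*$. By (A.5),
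$$\sup_{t\le T}|X_t(\theta)-\lambda_t|\le\Lambda T^{-2/5}\qquad(\theta\in\mathcal B).$$
Taking $t=0$ shows that $\nu\ge\nu_-/2$ on $\mathcal B$. So $\mathcal B$ is compact for weak convergence of measures, and $\mathcal C$ attains a minimum on it. The first two derivatives of $\mathcal C$ on $\mathcal B$ are bounded by $\Lambda$ with respect to $|\cdot|_*$.

We claim that, with probability tending to one, $\|W\|\le\Lambda$ and
$$|\partial_{f_1}\mathcal C(\theta^*)+\varepsilon W(f_1)|\le\Lambda\Delta,\qquad|\partial_{f_1}\partial_{f_2}\mathcal C(\theta)-\Gamma(f_1,f_2)|\le\Lambda T^{-2/5}\tag{A.10}$$
for all $\theta\in\mathcal B$ and all unit vectors $f_1,f_2\in V$. The bound on $W$ follows from $\mathbb E\|W\|^2\le C(q+1)$. When $\Delta=0$, the first difference in (A.10) vanishes. We check the rest in three cases.

- For least squares with $\Delta=0$, the second derivative is $T^{-1}\int X_t(f_1)X_t(f_2)\,dt$. Apply Lemma A.5(iii) and Chebyshev's inequality to its $(q+1)^2$ entries in an orthonormal basis of $V$.
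- For the likelihood, it is $T^{-1}\int X_t(f_1)X_t(f_2)X_t(\theta)^{-2}dN_t$. Replacing $X_t(\theta)$ by $\lambda_t$ costs $\Lambda T^{-2/5}$. Replacing $dN_t$ by $\lambda_t\,dt$ then costs a martingale of variance at most $\Lambda/T$ in each entry. We conclude as in the first case.
- For $\Delta>0$, the binned version of $X_t(f)$ is at most $\Lambda|f|_*$ in absolute value. It differs from $X_t(f)$ by at most $\Lambda|f|_*(\Delta+N([t-\Delta,t)))$. By Lemma A.5(i), binning changes both derivatives by at most $\Lambda\Delta$.

This proves the claim and defines $\Omega_T$.

By (A.5), applying $\Pi$ to a short unit vector, or to a difference of two points of $\mathcal B$, changes the derivatives of $\mathcal C$ and the values of $\Gamma$ by $O(T^{-9})$. Hence, for $\theta\in\mathcal B$ and $f=\theta-\theta^*$, Taylor's formula gives
$$\mathcal C(\theta)-\mathcal C(\theta^*)=-\varepsilon W(f)+\tfrac12\Gamma(f,f)+O\big(\Lambda\Delta\|f\|+\Lambda T^{-2/5}\|f\|^2+T^{-9}\big).$$
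This is at least $cT^{-4/5}$ when $\|f\|=T^{-2/5}$. By convexity the same lower bound holds outside $\mathcal B$. So global minimizers exist, they lie in $\mathcal B$, and the expansion gives $\|\widehat x\|\le\Lambda$.

Now (A.8) follows from the expansion, and (A.7) follows from (A.10), with $o_T=\Lambda(T^{-\iota}+T^{-2/5})$. A parameter $\theta$ as in (A.9) also lies in $\mathcal B$. Expanding around $\widehat\theta$ and using $\partial_{\theta-\widehat\theta}\mathcal C(\widehat\theta)\ge0$ gives (A.9). ∎

## A.3 Counting the atoms

We build a deterministic basis whose index is zero at the reference product. For $i\ge0$, define
$$E_i=K_{A^2\varphi^i},\qquad E_{-i}=\{f\in H:\varphi^if\in K_{A^2}\}.$$
For $i\ge1$, the space $E_{i-1}$ has codimension one in $E_i$. Since $H=\mathbb R\ell_0\oplus\varphi H$, we have $f\in E_{-i-1}$ exactly when $f\in E_{-i}$ and $\varphi^{i+1}f\perp A^2\ell_0$. Thus $(E_i)_{i\in\mathbb Z}$ increases by at most one dimension at each step. The union is dense in $H$. The intersection is $\{0\}$, because the vectors $\varphi^if$ are linearly independent when $f\ne0$.

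Put $\mathbf E_i=\mathbb R\times E_i$. Let $g_i\in\mathbf E_i$ be a $\Gamma$-unit vector which is $\Gamma$-orthogonal to $\mathbf E_{i-1}$, with $g_i=0$ if the two spaces agree. The nonzero $g_i$ form a $\Gamma$-orthonormal basis of the $\Gamma$-complement of $(1,0)$. Define
$$\xi_i=W(g_i),\qquad\Xi=1+\sup_{i\in\mathbb Z}\frac{|\xi_i|}{1+|i|}.$$
By Lemma A.6(i), $\mathbb E\Xi^2\le C$.

For $f\in E_{-i}$ and a product $F$, we have $\operatorname{dist}(f,K_F)=\operatorname{dist}(\varphi^if,K_{\varphi^iF})$. Lemma A.1(i) at radius $\tau$ therefore gives, for $i\ge0$,
$$\operatorname{dist}(f,\mathbf K_F)\le C\tau^i\max_{\Sigma_\tau}|F/A^2|\,\|f\|\qquad(f\in\mathbf E_{-i}),\tag{A.11}$$
$$\operatorname{dist}(f,\mathbf E_i)\le C\tau^i\max_{\Sigma_\tau}|A^2/F|\,\|f\|\qquad(f\in\mathbf K_F).\tag{A.12}$$

We say that $F$ is *$D$-close* if $\big|\log|F/A^2|\big|\le D$ on $\Sigma_\tau$. The next bound holds for every realization of $W$, so it applies to random products. It does not involve $k$.

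**Lemma A.7.** *Let $F$ and $F_1$ be $D$-close products. Let $Q$ be the $\Gamma$-orthogonal projection onto the $\Gamma$-complement of $\mathbf K_F$. For $f\in\mathbf K_{F_1}$,*
$$|W(Qf)|\le C\,\Xi\,(1+D)^2\big(\|f\|\,\|Qf\|\big)^{1/2}.$$

*Proof.* We claim that $|\Gamma(Qf,g_i)|\le C\min(1,e^D\tau^{|i|})\|f\|$. For $i\le0$, apply (A.11) to $g_i$. For $i\ge1$, apply (A.12) to $f\in\mathbf K_{F_1}$ and to $f-Qf\in\mathbf K_F$, and recall that $g_i$ is $\Gamma$-orthogonal to $\mathbf E_{i-1}$.

We also have $|\Gamma(Qf,g_i)|\le C\|Qf\|$. Insert the geometric mean of the two bounds in $W(Qf)=\sum_i\Gamma(Qf,g_i)\xi_i$. The result follows from
$$\sum_{i\in\mathbb Z}(1+|i|)\min(1,e^D\tau^{|i|})^{1/2}\le C(1+D)^2.\qquad∎$$

**Proof of Theorem 4.1.** We work on $\Omega_T$.

*Step 1: the product of the fit.* Let $\bar n=\lceil C\log T\rceil$, with $C$ so large that $r^{2\bar n}\le\varepsilon$ and $\bar n\ge k+\log T$. Let $S$ consist of $\min(\widehat n_T,\bar n)$ points of the support of $\widehat\mu_T$. Put
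$$F=F_S,\qquad j=\deg F-2k,\qquad d=\varepsilon^{-1}\int F\,d(\mu^*+\widehat\mu_T),$$
and let $Q$ be as in Lemma A.7. We have $2(|S|-k)-2\le j\le2(|S|-k)$. To prove (4.1), it is enough to bound both tails of $j$.

The derivative of $\mathcal C$ at $\widehat\theta$ vanishes in the directions $(1,0)$ and $h_{\widehat\mu_T}$, since both signs are admissible there. The smooth function $b\mapsto\partial_{e_b}\mathcal C(\widehat\theta)$ is nonnegative on $I$ and has integral zero against $\widehat\mu_T$. It therefore vanishes on $S$, and its derivative vanishes at the interior points of $S$. So $\partial_f\mathcal C(\widehat\theta)=0$ for $f\in\mathbf K_F$, and (A.7) gives
$$|R(f)|\le o_T\|f\|\qquad(f\in\mathbf K_F).\tag{A.13}$$

Let $B$ be the product with simple zeros on $S$. Then $B^2\le F$ on $I$, and $|F|\le C|B|^2$ on $\Sigma_s$. By Lemma A.4, $\log|F/A^2|\le L$ on $\Sigma_s$, where $L=\log(C(1+d))\ge1$. Lemma A.1(ii) shows that $F$ is $D$-close with $D=C(L+j_+)$, and that
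$$j\ge-CL,\qquad\max_{\Sigma_\tau}|F/A^2|\le e^{L-cj_+}.\tag{A.14}$$

*Step 2: the fit does not have too few atoms.* We first prove
$$d\le C\,\Xi\,(1+D)^2.\tag{A.15}$$
If $\widehat n_T>\bar n$, then $F\le C\varepsilon$ on $I$, and $d\le C$.

Otherwise $F$ vanishes on the support of $\widehat\mu_T$, so $\widehat\theta\in\mathbf K_F$. Put
$$v=(1-P_F)h^*=\int(Fe_b)\,F(b)\,\mu^*(db).$$
Then $Q\widehat x=-Qv/\varepsilon$. By (A.1), both $\|v\|$ and $\|Qv\|$ are comparable to $\varepsilon d$.

Optimality gives $\partial_v\mathcal C(\widehat\theta)=\partial_{h^*}\mathcal C(\widehat\theta)\ge0$. Each $Fe_b$ lies in $K_{F\varphi_b}$ and is short. Integrating (A.7) gives $R(v)\le Co_T\varepsilon d$, and (A.13) then gives $R(Qv)\le Co_T\varepsilon d$. On the other hand, $F\varphi_b$ is $(D+C)$-close. Applying Lemma A.7 to each $Fe_b$ and integrating, we get
$$R(Qv)=W(Qv)+\varepsilon^{-1}\Gamma(Qv,Qv)\ge-C\,\Xi\,(1+D)^2\varepsilon d+c\,\varepsilon d^2 .$$
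This proves (A.15).

Since $D=C(L+j_+)$, inequality (A.15) implies $e^L\le C\,\Xi\,(L+j_+)^2$. Therefore
$$L\le C+2\log\Xi+4\log(1+j_+).\tag{A.16}$$
If $j<0$, then (A.14) and (A.16) give $|j|\le C(1+\log\Xi)$. As $\mathbb E\Xi^2\le C$, we obtain $\mathbb P(\Omega_T,\ j<-x)\le Ce^{-cx}$.

*Step 3: two bounds on the coordinates of the error.* Let $i\ge0$ and $f\in\mathbf E_i$. Decompose
$$R(f)=R(f-Qf)+W(Qf)-\Gamma(Q\widehat x,Qf).$$
The product $A^2\varphi^i$ is $Ci$-close, and $\|Q\widehat x\|\le Cd$ by (A.2). So (A.13), Lemma A.7 and (A.15) give
$$|R(f)|\le Co_T\|f\|+C\,\Xi\,(1+D+i)^2\big(\|f\|\,\|Qf\|\big)^{1/2}.\tag{A.17}$$

The second bound uses the positivity of $\widehat\mu_T$. Put
$$y_i=\Gamma(\widehat x,g_i),\qquad m=\varepsilon^{-1}\int A^2\,d(\mu^*+\widehat\mu_T),$$
so that $R(g_i)=\xi_i-y_i$. By (A.2), $\operatorname{dist}(\widehat x,\mathbf E_i)\le Cr^im$ for $i\ge0$. Also $\operatorname{dist}(\widehat\theta,\mathbf E_0)\ge c\int A^2d\widehat\mu_T$ by (A.1), while $\int A^2d\mu^*\le C\varepsilon$. Hence, for any $i_0\ge1$,
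$$m\le C+C\operatorname{dist}(\widehat x,\mathbf E_0)\le C+C\sum_{i=1}^{i_0}|y_i|+Cr^{i_0}m,$$
with $C$ independent of $i_0$. Fix $i_0$ so that the last term is at most $m/2$. We obtain
$$m\le C\Big(1+\sum_{i=1}^{i_0}|y_i|\Big),\qquad|y_i|\le Cr^im\quad(i\ge1).\tag{A.18}$$

*Step 4: the fit does not have too many atoms.* Suppose that $j\ge0$, and let $i\ge1$. Lemma A.1(i) and (A.14) give $\|Qg_i\|\le Ce^{L-cj}\tau^{-i}$. Insert this bound and (A.16) in (A.17), and absorb the powers of $i$ and $j$ in the exponential. This gives
$$|\xi_i-y_i|\le Co_T+C\,\Xi^3e^{Ci-cj}.$$
By (A.18), it follows that $m\le C\Xi^3$, and then that
$$|\xi_i|\le Co_T+C\,\Xi^3\big(r^i+e^{Ci-cj}\big).$$
So a large excess of atoms forces a fixed coordinate of the noise to be close to zero.

Given $x>0$, take $i=\lceil c_1x\rceil$ with $c_1>0$ small. There is $c_2>0$ such that $|\xi_i|\le Co_T+C\Xi^3e^{-c_2x}$ whenever $j\ge x$. Thus
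$$\mathbb P(\Omega_T,\ j\ge x)\le\mathbb P\big(\Xi>e^{c_2x/6}\big)+\mathbb P\big(|\xi_i|\le Co_T+Ce^{-c_2x/2}\big).$$
The vector $g_i$ is deterministic and short, and $\|g_i\|\ge c$. By Lemma A.6(i), the right side is at most $Ce^{-cx}+o(1)$, uniformly over $\Theta$. This proves (4.1).

*Step 5: the estimation error.* We now know that $j$, $\Xi$ and $D$ are $O_P(1)$. By (A.17) and (A.18), so are $m$ and the norm of $R$ on $\mathbf E_0$.

Let $w\in\mathbf E_0$ be defined by $\Gamma(w,f)=W(f)$ for $f\in\mathbf E_0$. Let $x_1=\sum_{i\ge1}y_ig_i$ and $x_0=\widehat x-w-x_1$. Then $x_0\in\mathbf E_0$, and $\Gamma(x_0,f)=-R(f)$ on $\mathbf E_0$. Together with (A.18), this gives
$$\widehat x=w+x_0+x_1,\qquad\|x_0\|+\|x_1\|+|W(x_1)|=O_P(1).\tag{A.19}$$
Since $\mathbb E\|w\|^2\le C\dim\mathbf E_0=C(2k+1)$, the first part of (4.2) follows.

*Step 6: penalized estimators.* Let $\widetilde\theta$ be a penalized estimator. We may assume $\widehat n_T\le\bar n$. By definition, $\widetilde n_T\le\widehat n_T$ and
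$$T\big(\mathcal C(\widetilde\theta)-\mathcal C(\widehat\theta)\big)\le p_T(\widehat n_T-\widetilde n_T)\le(\log T)^4.$$
Let $\widetilde B$ have simple zeros at the atoms of $\widetilde\mu_T$. Put $\widetilde d=\varepsilon^{-1}\int\widetilde B^2d\mu^*$ and $\widetilde L=\log(C(1+\widetilde d))\ge1$. Lemmas A.4 and A.1(ii) give $k-\widetilde n_T\le C\widetilde L$ and $|\widetilde B/A|^2\le e^{\widetilde L}$ on $\Sigma_\tau$. By (A.9) and (4.1),
$$\varepsilon^{-2}\|\widetilde\theta-\widehat\theta\|^2\le O_P(1)\,p_T\widetilde L .$$

The unit vector $f=\widetilde B^2\ell_0$ is orthogonal to $\mathbf K_{\widetilde B^2}$, which contains $\widetilde\theta$. By (A.1) and (A.19),
$$c\,\widetilde d\le\varepsilon^{-1}\langle\theta^*-\widetilde\theta,f\rangle\le\varepsilon^{-1}\|\widehat\theta-\widetilde\theta\|+|\langle w,f\rangle|+O_P(1).$$
Now $w$ is the sum of $\sum_{i\le0}\xi_ig_i$ and a multiple of $(1,0)$. By (A.11), $|\langle g_i,f\rangle|\le C\min(1,e^{\widetilde L}\tau^{|i|})$ for $i\le0$. So $|\langle w,f\rangle|\le C\Xi\widetilde L^2$. We conclude that $e^{\widetilde L}\le O_P(1)\sqrt{p_T}\,\widetilde L^2$, and hence
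$$\widetilde L=O_P(1+\log p_T).\tag{A.20}$$
Since $k-C\widetilde L\le\widetilde n_T\le\widehat n_T$, the second part of (4.2) follows. ∎

## A.4 Proofs of the other theorems

**Proof of Theorem 4.2.** (i) Let $n=k+x$. If $n(\mu^*)\le n$, take $\mu'=\mu^*$. Otherwise take $\mu'=\sigma_n$. By Lemma A.2,
$$g=h^*-h_{\mu'}=\int(B_n^2e_b)\,B_n(b)^2\mu^*(db),\qquad\int_0^\infty g=\int b^{-1}B_n(b)^2\mu^*(db)\in[0,C\delta_n].$$
In particular, $(\nu^*,\mu')\in\Theta$.

The difference of the two intensities is $X_t(f)$ with $f=(\bar\lambda\int g,\ g)$. We have $\|f\|\le C\delta_n$. Each $B_n^2e_b$ is short, so $|f-\Pi f|_*\le CT^{-10}\delta_n$. Write $\lambda'_t=\lambda_t(\nu^*,\mu')$. The Kullback–Leibler divergence between the two laws is
$$\mathbb E\int_0^T\Big(\lambda_t\log\frac{\lambda_t}{\lambda'_t}-\lambda_t+\lambda'_t\Big)dt\le\frac1{\nu_-}\mathbb E\int_0^TX_t(f)^2dt\le CT\delta_n^2\le Ce^{-cx},$$
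by Lemma A.5 and (A.4). Pinsker's inequality gives (i).

(ii) The first claim follows from (4.1) and $k\le n(\mu^*)$. For the second, the event $\{\underline n_T>k+x\}$ has probability at most $\alpha_0+o(1)$ under $(\nu^*,\mu')$, uniformly. Part (i) transfers this bound to $(\nu^*,\mu^*)$. ∎

For Theorem 4.3, put $\beta=\pi\mathsf K/\mathsf K'=1/(4\kappa)$ and $\vartheta(b)=\pi\omega([a_-,b])$. Under $\omega$, the angle $\vartheta$ is uniform on $[0,\pi]$. Constants may now depend on $\mu^*$ and $a_\pm$. We need the following expansion.

**Lemma A.8.** *For $x\in[a_-,a_+]$, we have in $L^2(\omega(db))$*
$$-\log|\varphi_x(b)|=\beta+2\sum_{j\ge1}\frac{\tanh(j\beta)}j\cos(j\vartheta(x))\cos(j\vartheta(b)).$$

*Proof.* The Schwarz–Christoffel map
$$\Psi(z)=\frac{\pi a_+}{\mathsf K'}\int_0^z\frac{dy}{\sqrt{(a_-^2-y^2)(a_+^2-y^2)}}$$
sends the first quadrant onto the rectangle $(0,\beta)\times(0,\pi)$. It sends the imaginary half-axis to the left side, and $b\in[a_-,a_+]$ to $\beta+\mathrm i\vartheta(b)$.

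Consider $G=\mathrm i\pi-\log\varphi_x-\Psi$ as a function of $\Psi$, with $\arg\varphi_x\in(0,\pi)$. It is real on the two horizontal sides and purely imaginary on the left side. By reflection it extends to an odd, $2\pi\mathrm i$-periodic function on the strip $|\operatorname{Re}\Psi|<\beta$. Hence $G=\sum_{j\ge1}c_j\sinh(j\Psi)$ with real $c_j$.

The imaginary part of $G$ is bounded, and it equals $\pi\mathbf 1\{\vartheta>\vartheta(x)\}-\vartheta$ on the right side. Its sine coefficients give $c_j\cosh(j\beta)=2\cos(j\vartheta(x))/j$. Taking real parts on the right side proves the lemma. ∎

**Proof of Theorem 4.3.** By Zolotarev's theorem, for each $n$ there is a product $B$ of degree $n$, with zeros in $[a_-,a_+]$, such that $B^2\le4e^{-2n\beta}$ on $[a_-,a_+]$ (see Beckermann and Townsend, 2017, Section 3). By (A.4), $\delta_n\le Ce^{-2n\beta}$. Hence $k\le\kappa\log T+O(1)$.

Assume now Condition 3(b). For a product $B$ of degree $n$, let $B^\circ$ be obtained by moving each zero to the nearest point of $[a_-,a_+]$. Then $|B^\circ|\le|B|$ on that interval. By Lemma A.8, the function $u=\log|B^\circ|+n\beta$ satisfies $\int u\,d\omega=0$. Jensen's inequality gives
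$$e^{2n\beta}\int B^2d\mu^*\ge\int e^{2u}\chi\,d\omega\ge\exp\int\log\chi\,d\omega>0.\tag{A.21}$$
With $B=B_n$, this shows that $\delta_n\ge ce^{-2n\beta}$. So $k=\kappa\log T+O(1)$, and Theorem 4.1 gives the claim on $\widehat n_T$.

To prove (4.3), take $B=\widetilde B$ and $n=\widetilde n_T$. Let $x_1,\dots,x_n$ be the zeros of $B^\circ$. Since $n\le\widehat n_T$, we have $e^{2n\beta}\varepsilon=O_P(1)$. Put $U=1+\int e^{2u}\chi\,d\omega$. By (A.21) and (A.20), $\log U=O_P(1+\log p_T)$. The inequality $2u\le\log U+e^{2u}\chi/U-\log\chi$ gives
$$\int|u|\,d\omega=2\int u_+\,d\omega\le\log U+1+\int|\log\chi|\,d\omega=O_P(1+\log p_T).$$
By Lemma A.8, for every $j\ge1$,
$$\Big|\sum_{i=1}^n\cos(j\vartheta(x_i))\Big|=\frac j{\tanh(j\beta)}\Big|\int u\cos(j\vartheta)\,d\omega\Big|\le Cj\int|u|\,d\omega .$$

The Erdős–Turán inequality bounds the discrepancy of a probability measure on the circle by $C(J^{-1}+\sum_{j\le J}|c_j|/j)$, where the $c_j$ are its Fourier coefficients and $J\ge1$ is arbitrary. For the $2n$ points $\pm\vartheta(x_i)$, this bound is at most
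$$C\Big(\frac1J+\frac Jn\int|u|\,d\omega\Big).$$
Take $J=\lceil(n/(1+\log p_T))^{1/2}\rceil$. Since $n/\log T\to\kappa$ in probability, we obtain (4.3) for the points $x_i$. The empirical distribution functions of the $x_i$ and of the $\widetilde b_i$ agree on $[a_-,a_+)$. Monotonicity extends the bound to all $b$. ∎

**Proof of Theorem 4.4.** Since $n(\mu^*)=\infty$, we have $k\to\infty$. By (A.8) and (A.19),
$$LR_T=\Gamma(w,w)-\Gamma(x_0,x_0)+2W(x_1)-\Gamma(x_1,x_1)+o_P(1)=\Gamma(w,w)+O_P(1).$$
Let $d_0=2k+1$. Let $Z\in\mathbb R^{d_0}$ list the values of $W$ on a $\Gamma$-orthonormal basis of $\mathbf E_0$. Then $\Gamma(w,w)=|Z|^2$.

For the likelihood, $\operatorname{Var}W(f)=\Gamma(\Pi f,\Pi f)$. By (A.5), every unit linear combination of the coordinates of $Z$ thus has variance $1+O(T^{-20})$. By Lemma A.6(i) and Chebyshev's inequality, its distribution function differs from the normal one at $y$ by at most $C\min(T^{-1/6},y^{-2})$. Its Wasserstein distance to $\mathcal N(0,1)$ is therefore $O(T^{-1/12})$.

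Let $Y$ be an independent standard normal vector in $\mathbb R^{d_0}$, and let $a>0$. Conditioning first on $Z$ and then on $Y$, we find
$$\mathbb Ee^{-a|Z|^2/2}=\mathbb E\cos(\sqrt a\,Y\cdot Z)=\mathbb Ee^{-a|Y|^2/2}+O\big(\sqrt{ad_0}\,T^{-1/12}\big).$$
Fix $y>0$ and take $a=2y/\sqrt{2d_0}$. Multiply by $e^{ad_0/2}$, which is $T^{o(1)}$ because $d_0\le C\log T$. Since $|Y|^2$ is chi-squared with $d_0$ degrees of freedom,
$$\mathbb E\exp\Big(-y\,\frac{|Z|^2-d_0}{\sqrt{2d_0}}\Big)\longrightarrow e^{y^2/2}.$$
If moment generating functions converge on an open interval to that of a probability law, then the laws converge to it (Mukherjea, Rao and Suen, 2006). Hence $(LR_T-d_0)/\sqrt{2d_0}$ converges to $\mathcal N(0,1)$. Finally, $d_0=2\widehat n_T+O_P(1)$ by Theorem 4.1, and Slutsky's theorem completes the proof. ∎
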